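\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}

\title{Structures that guarantee indexability of restless bandits\\ and their critical discount factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index of a restless bandit exists only if the bandit is indexable. A few features of the dynamics, such as a passive action that freezes the state or an active action that restarts it, are known to ensure indexability whatever the remaining parameters are. We determine all such features that can be expressed through the transition diagram or through one transition matrix of a finite-state discounted bandit. First, every diagram has an explicit critical discount factor: the diagram guarantees indexability, for all transition probabilities and all costs, exactly below this value. The critical value equals $1$ if and only if one of five local conditions holds everywhere. Otherwise it lies between $1/2$ and $0.7548\ldots$, the real root of $\beta^2+\beta^3=1$, and both bounds are attained. Second, we give an exact condition for one transition matrix to guarantee indexability whatever the other matrix is. It holds for all discount factors if and only if the matrix is an affine combination of freezing and restarting. Both questions are decidable in polynomial time for a fixed discount factor. The mixed question, in which one matrix and the diagram of the other are given, is coNP-complete for every rational discount factor above $1/2$. Finally, we show that birth--death bandits with non-increasing drifts are indexable for arbitrary costs.
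\end{abstract}

\section{Introduction}

In a restless bandit problem, a limited resource is shared among several Markov processes, each of which keeps evolving whether or not it receives the resource. If idle processes are frozen and one process is served at a time, an index policy is optimal~\cite{gittins}. The general problem is \textsc{pspace}-hard~\cite{pt}. The standard heuristic is Whittle's index policy~\cite{whittle}, which is asymptotically optimal under additional assumptions~\cite{ww}. This policy is defined only for processes that are \emph{indexable}. Whittle asked for simple conditions that ensure indexability, and much of the later literature establishes it one model at a time; see~\cite{nmreview} for a survey.

For a process whose parameters are given numerically, indexability can be tested efficiently~\cite{nm07,ggk}. A model, however, usually fixes only part of the data: which transitions are possible, say, or what a repair does. The other probabilities and the costs vary from one process to the next or have to be estimated. One then needs to know that \emph{every} instance of the model is indexable. Few general results of this kind are available. Freezing is one. Ni\~no-Mora~\cite{nm01} showed that a sufficiently small discount factor is another. Akbarzadeh and Mahajan~\cite{am} showed that a discount factor of at most $1/2$ suffices. They also gave sufficient conditions on the active transition matrix alone, and deduced that every process whose active action restarts the state from a fixed distribution is indexable. These results leave open whether other structures have the same effect, and how large a discount factor a given structure can tolerate.

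In this paper, we answer both questions for two natural kinds of structure.

Our first and main contribution concerns \emph{transition diagrams}, which record only the transitions that are possible under each action. We find the exact range of discount factors for which a diagram guarantees indexability (Theorem~\ref{thm:diagram}). The diagrams that work for all discount factors are described by five local conditions. Every other diagram fails for all discount factors from $0.7548\ldots$ on. Thus, for the discount factors that are common in applications, the five conditions are necessary and sufficient.

Our second contribution is the exact form of a condition on one transition matrix (Theorem~\ref{thm:matrix}). It implies that the freezing of~\cite{gittins}, the restarts of~\cite{am}, and their affine combinations are the only actions that guarantee indexability for all discount factors.

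Our third contribution marks the limit of such results. If one matrix is known exactly and the other only through its diagram, then deciding whether indexability is guaranteed is coNP-complete (Theorem~\ref{thm:complexity}).

Finally, we apply the method to birth--death processes. Indexability of queueing models is usually derived from convexity of the costs or from optimality of threshold policies~\cite{nm02,ansell,lav}. We show that neither is needed when the drifts are non-increasing (Theorem~\ref{thm:bd}).

\paragraph{Notation}
Functions on the state space are column vectors, and inequalities and products between them are componentwise. For a matrix $P$, $P_x$ is its row $x$, and $\delta_x$ is the unit row vector at $x$. For a discount factor $\beta$ and an integer $k\ge 0$, we write $[k]=1+\beta+\dots+\beta^{k-1}$, with $[0]=0$.

\section{Restless bandits: model and problem formulation}

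\subsection{Restless bandit process}

A restless bandit process (RB) consists of a state space $\X=\{1,\dots,K\}$, a passive action $0$ and an active action $1$, stochastic matrices $P(0)$ and $P(1)$, a cost $c\colon\X\times\{0,1\}\to\mathbb R$, and a discount factor $\beta\in(0,1)$. If each activation is charged a penalty $\lambda\in\mathbb R$, the optimal discounted cost $V_\lambda$ is the unique solution of
\[
V_\lambda(x)=\min_{a\in\{0,1\}}H_\lambda(x,a),\qquad
H_\lambda(x,a)=c(x,a)+\lambda a+\beta P_x(a)V_\lambda .
\]
We omit the normalizing factor $1-\beta$ used in~\cite{am}. Let $\Delta_\lambda(x)=H_\lambda(x,1)-H_\lambda(x,0)$.

\subsection{Indexability and the Whittle index}

\begin{definition}[Indexability]
An RB is \emph{indexable} if for each state $x$ there is a real number $w(x)$, its \emph{Whittle index}, such that $\Delta_\lambda(x)<0$ for $\lambda<w(x)$ and $\Delta_\lambda(x)>0$ for $\lambda>w(x)$. It is \emph{weakly indexable} if the passive set $\Pi_\lambda=\{x:\Delta_\lambda(x)>0\}$ is non-decreasing in $\lambda$.
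\end{definition}

The first notion is that of~\cite{ggk} and the second is that of~\cite{am}. The first implies the second. They differ only in whether the two actions may tie over an interval of penalties.

\begin{definition}
A family of pairs $(P(0),P(1))$ \emph{guarantees (weak) indexability at $\beta$} if, for every pair in the family and every cost, the RB with discount factor $\beta$ is (weakly) indexable.
\end{definition}

A \emph{diagram} $G=(G_0,G_1)$ assigns a non-empty set $G_a(x)\subseteq\X$ to each state $x$ and action $a$. We identify $G$ with the family of all pairs such that $P_{xy}(a)=0$ whenever $y\notin G_a(x)$.

\begin{problem}
Determine when indexability is guaranteed by (i)~a diagram, (ii)~one transition matrix, the other being arbitrary, and (iii)~one transition matrix together with the diagram of the other.
\end{problem}

\section{Necessary and sufficient conditions for indexability}

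\subsection{Preliminary results}

A \emph{policy} is a map $g\colon\X\to[0,1]$ that gives the probability of the active action. It is \emph{deterministic} if its values are $0$ or $1$. Let $P^{(g)}_x=(1-g(x))P_x(0)+g(x)P_x(1)$ and
\[
N^{(g)}=(I-\beta P^{(g)})^{-1}g,\qquad
\omega^{(g)}=1+\beta\bigl(P(1)-P(0)\bigr)N^{(g)} .
\]
Thus $N^{(g)}$ is the expected discounted number of activations, and $0\le N^{(g)}\le 1/(1-\beta)$. The vector $\omega^{(g)}$ is the \emph{marginal work} of Ni\~no-Mora~\cite{nm01,nm02}. From $N^{(g)}=g+\beta P^{(g)}N^{(g)}$ we get
\begin{equation}\label{eq:slack}
N^{(g)}-\beta P(0)N^{(g)}=g\,\omega^{(g)},\qquad
1+\beta P(1)N^{(g)}-N^{(g)}=(1-g)\,\omega^{(g)} .
\end{equation}

\begin{lemma}\label{lem:affine}
Fix a state $x$. The quantity $\Omega_x=\det(I-\beta P^{(g)})\,\omega^{(g)}(x)$ has the same sign as $\omega^{(g)}(x)$ and does not depend on $g(x)$. It is affine in each $g(y)$ and in each row $P_y(a)$ when all the others are held fixed.
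\end{lemma}

\begin{proof}
The determinant $\det(I-\beta P^{(g)})$ is positive, because it is non-zero for all $\beta\in[0,1)$ and equals $1$ at $\beta=0$. By the Schur complement formula,
\[
\Omega_x=\det\begin{bmatrix} I-\beta P^{(g)} & g\\ -\beta\bigl(P_x(1)-P_x(0)\bigr) & 1\end{bmatrix}.
\]
Subtract $g(x)$ times the last row from row $x$, and then add the new row $x$ to the last row. These two rows become $(\delta_x-\beta P_x(0),\,0)$ and $(\delta_x-\beta P_x(1),\,1)$. Now $g(x)$ has disappeared, and each remaining variable enters a single row, affinely.
\end{proof}

\begin{lemma}\label{lem:work}
A pair $(P(0),P(1))$ guarantees indexability at $\beta$ if and only if $\omega^{(g)}(x)>0$ for all deterministic $g$ and all $x$. It guarantees weak indexability if and only if $\omega^{(g)}(x)\ge0$ for all such $g$ and $x$. In either case, $\Delta_\lambda$ is non-decreasing in $\lambda$ for every cost.
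\end{lemma}

The proof is in Appendix~\ref{app:work}. To handle all policies at once, we use the polytope
\[
\U=\{u\in\mathbb R^K:\ \beta P(0)u\le u\le 1+\beta P(1)u\}.
\]
We say that $u\in\U$ is \emph{tight at $x$} if both inequalities are equalities at $x$.

\begin{lemma}\label{lem:tight}
If no $u\in\U$ is tight at any state, then the pair guarantees indexability at $\beta$.
\end{lemma}

\begin{proof}
Fix $g$. The vector $\omega^{(tg)}$ is continuous in $t\in[0,1]$ and equals $1$ at $t=0$. If it does not stay positive, consider the first $t$ at which some component $x$ vanishes. Then $\omega^{(tg)}\ge0$, so by~\eqref{eq:slack} the vector $N^{(tg)}$ lies in $\U$ and is tight at $x$. This is excluded. Hence $\omega^{(g)}>0$, and Lemma~\ref{lem:work} applies.
\end{proof}

These lemmas concern a single pair of matrices and serve only as tools. That positive marginal work implies indexability is due to Ni\~no-Mora~\cite{nm01,nm02}. In the language of linear complementarity, this positivity says that the all-ones vector is an $n$-step vector of $(I-\beta P(1))(I-\beta P(0))^{-1}$. Such vectors were introduced by Pang and Chandrasekaran~\cite{pc}, and their geometry was studied by Morris and Lawrence~\cite{ml}. Lemma~\ref{lem:tight} is in the same spirit.

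\subsection{Conditions on the transition diagram}

A \emph{selection} of a diagram $G$ is a pair of maps $f=(f_0,f_1)$ with $f_a(x)\in G_a(x)$ for all $x$ and $a$. We regard it as a pair of deterministic transition matrices. Given $f$ and a state $x$, define
\[
y_0=f_0(x),\quad y_{t+1}=f_1(y_t),\qquad\qquad z_0=f_1(x),\quad z_{t+1}=f_0(z_t).
\]
The first trajectory is passive once and active afterwards. The second is active once and passive afterwards. Consider the following conditions on $(f,x)$.
\begin{itemize}
\item[(C1)] $y_0=z_0$: the two actions have the same effect at $x$.
\item[(C2)] $y_1=z_0$: a passive step at $x$ does not change where the active action leads.
\item[(C3)] $z_1=y_0$: an active step at $x$ does not change where the passive action leads.
\item[(C4)] $y_1=z_1$: the two actions commute at $x$.
\item[(C5)] $y_2=z_0$ and $z_2=y_0$.
\end{itemize}

The critical discount factor is determined by a \emph{race} between the two trajectories. An active runner follows $(y_t)$ and a passive runner follows $(z_t)$, with visits made in the order $y_0,z_0,y_1,z_1,\dots$. A runner that visits an unclaimed state claims it. A runner that visits a state already claimed by either runner stops for good, and the other continues alone. Let
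\[
\Y=\{y_0,\dots,y_{i-1}\},\qquad \Z=\{z_0,\dots,z_{j-1}\}
\]
be the states claimed by the two runners when both have stopped. These sets are disjoint, and $y_i,z_j\in\Y\cup\Z$. If $z_j\in\Y$, write $z_j=y_s$ with $s<i$. If $y_i\in\Z$, write $y_i=z_r$ with $r<j$. By the order of the visits,
\begin{equation}\label{eq:order}
s\le j\qquad\text{and}\qquad r<i
\end{equation}
whenever $s$ and $r$, respectively, are defined. The \emph{value} of the race is
\begin{equation}\label{eq:kappa}
\kappa_{f,x}(\beta)=
\begin{cases}
\beta/(1-\beta), & y_i\in\Y,\ z_j\in\Z \quad\text{(type 1)},\\[2pt]
\beta[j], & y_i\in\Y,\ z_j\in\Y \quad\text{(type 2)},\\[2pt]
\beta[i], & y_i\in\Z,\ z_j\in\Z \quad\text{(type 3)},\\[2pt]
\beta[m]+\beta^{m+1}\dfrac{[i-m]\,[j-m]}{[i+j-r-s]}, & y_i\in\Z,\ z_j\in\Y \quad\text{(type 4)},
\end{cases}
\end{equation}
where $m=\min\{r,s\}$. Let $\beta^*(G)$ be the smallest $\beta\in(0,1)$ such that $\kappa_{f,x}(\beta)=1$ for some selection $f$ and state $x$. If there is no such $\beta$, let $\beta^*(G)=1$. Finally, let $\beta_0=0.7548\ldots$ be the real root of $\beta^2+\beta^3=1$.

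\begin{theorem}\label{thm:diagram}
For every diagram $G$, the following hold.
\begin{enumerate}
\item[a.] $G$ guarantees indexability at $\beta$ if and only if $\beta<\beta^*(G)$. It guarantees weak indexability at $\beta$ if and only if $\beta\le\beta^*(G)$.
\item[b.] If for every selection $f$ and state $x$ at least one of \textup{(C1)--(C5)} holds, then $\beta^*(G)=1$.
\item[c.] Otherwise, $1/2\le\beta^*(G)\le\beta_0$. The lower bound is attained by a diagram with three states and the upper bound by a diagram with four states.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:diagram}.

\paragraph{Some remarks}
\begin{enumerate}
\item Condition (C2) covers both a passive action that freezes the state and an active action that resets it to a fixed state, as in the maintenance models of~\cite{gma}. Condition (C3) covers the same models with the actions interchanged. If $K=2$, then either $y_0=z_0$ or one of these states is $x$, so one of (C1)--(C3) holds. The theorem allows a different condition at each state, so these mechanisms can be combined in one model.

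\item Condition (C5) cannot be dropped from the list. Write a map as the list of its values, and take $f_0=(1,1,4,1)$ and $f_1=(2,3,3,4)$. State $2$ satisfies only (C5). Every other state is fixed by one of the actions, and so satisfies (C2) or (C3).

\item The failure above $\beta^*(G)$ is not confined to degenerate instances. The proof produces an RB with $\Delta_{-\varepsilon}(x)>0>\Delta_{\varepsilon}(x)$ for some $\varepsilon>0$. These inequalities survive small changes of the costs and matrices. Hence they hold on a relatively open set of instances in which every allowed transition has positive probability.
\end{enumerate}

\subsection{Conditions on one transition matrix}

Let $P$ be a stochastic matrix and let $(X_t)$ be a Markov chain with this matrix. For $\C\subseteq\X$, let $\tau_\C=\inf\{t\ge0:X_t\in\C\}$ and define the discounted hitting time
\[
T_\C(x)=\mathbb E\Bigl[\,\sum_{0\le t<\tau_\C}\beta^t\Bigm| X_0=x\Bigr].
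\]

\begin{theorem}\label{thm:matrix}
Consider the family in which $P(1)=P$ and $P(0)$ is arbitrary.
\begin{enumerate}
\item[a.] It guarantees indexability at $\beta$ if and only if
\begin{equation}\label{eq:hitting}
T_\C(x)>\beta\,T_\C(z)\qquad\text{for all }\C\subseteq\X,\ x\notin\C,\ z\in\X .
\end{equation}
This condition can be checked by solving $K^2$ linear programs in $K$ variables.
\item[b.] It guarantees indexability at every $\beta\in(0,1)$ if and only if there are numbers $q_y\ge0$ such that $P_{xy}=q_y$ whenever $x\ne y$.
\end{enumerate}
The same statements hold if $P(0)=P$ and $P(1)$ is arbitrary.
\end{theorem}

The proof is in Appendix~\ref{app:matrix}.

\paragraph{Some remarks}
\begin{enumerate}
\item The matrices in part~b have rows $P_x=\theta\delta_x+q$, where $\theta=1-\sum_yq_y$. For $\theta\in[0,1]$, the state stays in place with probability $\theta$ and is otherwise redrawn from a fixed distribution. The classical bandits of~\cite{gittins} correspond to $\theta=1$ and the controlled restarts of~\cite{am} to $\theta=0$. Negative $\theta$ is allowed as long as $P$ is stochastic. In particular, every two-state matrix has this form.

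\item It is noted in~\cite{am} that the restart condition given there does not cover resets caused by the passive action. By Theorem~\ref{thm:matrix}, such models need no further assumption if the reset distribution does not depend on the state.
\end{enumerate}

\section{Complexity of verifying the conditions}

The conditions above involve exponentially many selections or sets, but they can be checked efficiently. This changes when the two kinds of information are combined.

\begin{theorem}\label{thm:complexity}
Fix a rational $\beta\in(1/2,1)$. Deciding whether a family guarantees indexability at $\beta$ is
\begin{enumerate}
\item[a.] possible in polynomial time if the family is given by a diagram;
\item[b.] possible in polynomial time if it is given by a rational matrix $P(1)$, with $P(0)$ arbitrary;
\item[c.] coNP-complete if it is given by a rational matrix $P(1)$ and by sets $G_0(x)$ that contain the supports of the rows of $P(0)$. This holds even if $|G_0(x)|\le2$ for all $x$.
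\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:complexity}. For $\beta<1/2$, every family guarantees indexability by Theorem~\ref{thm:diagram}. So the bound $1/2$ of~\cite{am} is also the point at which the problem in part~c turns from trivial to intractable.

\section{Some special cases}

\subsection{Gradual repair}\label{sec:repair}

Consider a machine with wear levels $1,\dots,K$, where $K\ge3$. When left alone, it stays at its level or deteriorates by one level, with probabilities that may depend on the level. If a repair restores level $1$, then (C2) holds and $\beta^*=1$. Suppose instead that a repair removes one level of wear:
\[
G_0(x)=\{x,\min\{x+1,K\}\},\qquad G_1(x)=\{\max\{x-1,1\}\}.
\]
One of (C2)--(C4) holds unless $1<x<K$, $f_0(x)=x+1$ and $f_0(x-1)=x-1$. In that case $\Y=\{x+1,x\}$ and $\Z=\{x-1\}$, and the race has type~3 and value $\beta+\beta^2$. Therefore this model guarantees indexability exactly for $\beta<(\sqrt5-1)/2$.

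\subsection{Birth--death bandits}

An RB is a \emph{birth--death bandit} if $P_{xy}(a)=0$ whenever $|x-y|>1$. Section~\ref{sec:repair} shows that this property alone does not guarantee indexability at all discount factors. A monotone drift is enough.

\begin{theorem}\label{thm:bd}
Consider a birth--death bandit. Suppose there is a strictly increasing $\phi\colon\X\to\mathbb R$ such that the drift $d_a=P(a)\phi-\phi$ is non-increasing for $a=0$ and for $a=1$. Then the RB is indexable for every cost and every $\beta\in(0,1)$. In particular, this holds if $P_{x,x+1}(a)-P_{x,x-1}(a)$ is non-increasing in $x$ for both actions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tight}, it suffices to rule out a $u\in\U$ that is tight at some state $x$. Consider the slopes
\[
\sigma^-=\frac{u(x)-u(x-1)}{\phi(x)-\phi(x-1)},\qquad
\sigma^+=\frac{u(x+1)-u(x)}{\phi(x+1)-\phi(x)},
\]
omitting any that refers to a state outside $\X$. Suppose that the largest slope $\sigma$ is positive, and let $\ell(y)=u(x)+\sigma(\phi(y)-\phi(x))$. For both actions, the function
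\[
F_a=\ell-\beta P(a)\ell=(1-\beta)\ell-\beta\sigma d_a
\]
is strictly increasing.

Suppose first that $\sigma=\sigma^-$. Then $u=\ell$ at $x-1$ and $x$, and $u\le\ell$ at $x+1$ if that state exists. Hence $F_0(x)\le u(x)-\beta P_x(0)u=0$, and so $F_0(y)<0$ for $y<x$. The function $e=u-\ell$ therefore satisfies $e(y)>\beta P_y(0)e$ for $y<x$, and $e(x)=0$. Let $\mu=\min_{y<x}e(y)$. No transition from $y<x$ goes beyond $x$, so $\mu\le0$ would give $\mu>\beta\mu$, which is impossible. Thus $\mu>0$, contradicting $e(x-1)=0$.

Suppose next that $\sigma=\sigma^+$. Then $u=\ell$ at $x$ and $x+1$, and $u\ge\ell$ at $x-1$ if that state exists. Hence $F_1(x)\ge u(x)-\beta P_x(1)u=1$, and so $F_1(y)>1$ for $y>x$. Now $e=\ell-u$ satisfies $e(y)>\beta P_y(1)e$ for $y>x$, and $e(x)=0$. The same argument gives $e(x+1)>0$, again a contradiction.

So no slope is positive. Reversing the order of the states and replacing $\phi$ by $-\phi$ preserves the hypothesis and changes the signs of the slopes. So no slope is negative either. Then $P_x(0)u=P_x(1)u=u(x)$, and tightness gives $\beta u(x)=1+\beta u(x)$, which is impossible. The last assertion of the theorem is the case $\phi(x)=x$.
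\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item After uniformization, the theorem covers every finite-buffer birth--death queue in which, under each action, the arrival rate is non-increasing and the departure rate is non-decreasing in the queue length. This includes multiple servers, balking, abandonment and finite populations, with control of admission, of service, or of both. The analyses in~\cite{nm02,ansell,lav} also provide index formulas, but they rely on convex costs or on optimal threshold policies. Here the costs are arbitrary, and the indices can be computed by the algorithms of~\cite{am,ggk}.

\item On the state space $\{1,2,\dots\}$ with polynomially bounded costs, the same hypothesis gives weak indexability. Truncate the process at $K$ by turning the upward move from $K$ into a self-loop. The drifts remain non-increasing, so $\Delta_\lambda(x)$ is non-decreasing in $\lambda$ for the truncated process, by Lemma~\ref{lem:work}. Started from $x$, the two processes agree up to time $K-x$, and the discounted cost after that time tends to zero uniformly over policies as $K\to\infty$. Thus the truncated $\Delta_\lambda(x)$ converges to the original one, which is therefore also non-decreasing.
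\end{enumerate}

\section{Conclusion}

We have determined which transition diagrams and which single transition matrices guarantee indexability, and for which discount factors. For discount factors of at least $0.7548\ldots$, a diagram does so only through five local mechanisms. A single action does so at all discount factors only by combining freezing and restarting. Unless $\mathrm P=\mathrm{NP}$, there is no efficient test for families that specify one matrix and the diagram of the other.

The classification is for finite state spaces and discounted costs. It does not cover families in which the probabilities at different states or under different actions are tied together. Theorem~\ref{thm:bd} shows that such ties can provide a further source of indexability.

\appendix

\section{Proof of Lemma~\ref{lem:work}}\label{app:work}

We first establish a mean value identity. Fix a cost and penalties $\lambda\ne\lambda'$. The function $t\mapsto\min\{t,0\}$ is non-decreasing and $1$-Lipschitz, so there is a policy $h$ with
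\[
\min\{\Delta_{\lambda'},0\}-\min\{\Delta_\lambda,0\}=h\,(\Delta_{\lambda'}-\Delta_\lambda).
\]
We may take $h(y)=1$ where $\Delta_\lambda(y)$ and $\Delta_{\lambda'}(y)$ are both negative, and $h(y)=0$ where both are positive. Let $v=(V_{\lambda'}-V_\lambda)/(\lambda'-\lambda)$. By the definition of $H_\lambda$,
\[
\frac{\Delta_{\lambda'}-\Delta_\lambda}{\lambda'-\lambda}=1+\beta\bigl(P(1)-P(0)\bigr)v .
\]
Since $V_\lambda=H_\lambda(\cdot,0)+\min\{\Delta_\lambda,0\}$, we get
\[
v=\beta P(0)v+h\bigl(1+\beta(P(1)-P(0))v\bigr)=h+\beta P^{(h)}v .
\]
Thus $v=N^{(h)}$, and
\begin{equation}\label{eq:mv}
\Delta_{\lambda'}-\Delta_\lambda=(\lambda'-\lambda)\,\omega^{(h)} .
\end{equation}
In particular, $\Delta_\lambda$ is continuous in $\lambda$.

\emph{Sufficiency.} By Lemma~\ref{lem:affine}, the value of $\Omega_x$ at any policy is a convex combination of its values at deterministic policies. So each of the two sign conditions extends to all policies. If all marginal works are non-negative, then $\Delta_\lambda$ is non-decreasing by~\eqref{eq:mv}, and the RB is weakly indexable. If all are positive, they are bounded away from zero by compactness. Then $\lambda\mapsto\Delta_\lambda(x)$ is an increasing bijection of $\mathbb R$, and the RB is indexable.

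\emph{Necessity.} Let $g$ be deterministic with $\omega^{(g)}(x)\le0$. Put $c(y,a)=1$ if $y\ne x$ and $a\ne g(y)$, and $c(y,a)=0$ otherwise. Then $V_0=0$, $\Delta_0(x)=0$, and $\Delta_0(y)=1-2g(y)$ for $y\ne x$. For small $\lambda'\ne0$, the policy $h$ in~\eqref{eq:mv} with $\lambda=0$ therefore agrees with $g$ outside $x$. By Lemma~\ref{lem:affine}, $\Delta_{\lambda'}(x)/\lambda'$ has the sign of $\omega^{(g)}(x)$. If this sign is zero, then $\Delta_{\lambda'}(x)$ vanishes on an interval and the RB is not indexable. If it is negative, then $\Delta_{-\varepsilon}(x)>0>\Delta_\varepsilon(x)$ for small $\varepsilon>0$, and the RB is not even weakly indexable. \qed

\section{Proof of Theorem~\ref{thm:diagram}}\label{app:diagram}

\subsection{Two properties of the race}

\begin{lemma}\label{lem:race}
Consider the deterministic pair given by a selection $f$, and fix a state $x$. Let $g$ be the policy that is active exactly on $\Y$. Then $\omega^{(g)}(x)=1-\kappa_{f,x}(\beta)$, and
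\[
\beta\bigl(u(y_0)-u(z_0)\bigr)\le\kappa_{f,x}(\beta)\qquad\text{for all }u\in\U .
\]
For type~4, formula~\eqref{eq:kappa} gives the same value with $m=r$ as with $m=s$.
\end{lemma}

\begin{proof}
Write $N=N^{(g)}$. Then $\omega^{(g)}(x)=1-\beta(N(y_0)-N(z_0))$, where
\begin{equation}\label{eq:N}
N(y_0)=[i]+\beta^iN(y_i),\qquad N(z_0)=\beta^jN(z_j).
\end{equation}
If $y_i\in\Y$, then $N=1/(1-\beta)$ on $\Y$. If $z_j\in\Z$, then $N=0$ on $\Z$. This gives the first claim for types 1, 2 and~3.

For type~4, the state $y_s$ starts a cycle of $i-s$ active steps followed by $j-r$ passive steps. With $n=i+j-r-s$, we have $N(y_s)=[i-s]/(1-\beta^n)$, and so
\[
N(y_0)-N(z_0)=[s]+(\beta^s-\beta^j)N(y_s)=[s]+\beta^s\frac{[i-s]\,[j-s]}{[n]} .
\]
Similarly, $\bar N=1/(1-\beta)-N$ counts passive steps and $\bar N(z_r)=[j-r]/(1-\beta^n)$. The same difference therefore equals
\[
\bar N(z_0)-\bar N(y_0)=[r]+(\beta^r-\beta^i)\bar N(z_r)=[r]+\beta^r\frac{[i-r]\,[j-r]}{[n]} .
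\]
This proves the first and last claims.

Now let $u\in\U$ and $e=u-N$. It remains to show that $e(y_0)\le e(z_0)$. Since $g$ is active on $\Y$ and passive on $\Z$,
\[
e(y_t)\le\beta e(y_{t+1})\quad(t<i),\qquad e(z_t)\ge\beta e(z_{t+1})\quad(t<j).
\]
Together with~\eqref{eq:order}, this has four consequences.
\begin{itemize}
\item If $y_i\in\Y$, then $\max_\Y e\le\beta\max_\Y e$, so $e\le0$ on $\Y$.
\item If $z_j\in\Z$, then $\min_\Z e\ge\beta\min_\Z e$, so $e\ge0$ on $\Z$.
\item If $z_j=y_s$ and $e(y_s)\le0$, then $e(y_0)\le\beta^se(y_s)\le\beta^je(y_s)\le e(z_0)$.
\item If $y_i=z_r$ and $e(z_r)\ge0$, then $e(y_0)\le\beta^ie(z_r)\le\beta^re(z_r)\le e(z_0)$.
\end{itemize}
These settle types 1, 2 and~3. For type~4, we have $e(y_s)\le\beta^{i-s}e(z_r)$. So $e(z_r)\ge0$ or $e(y_s)\le0$, and one of the last two statements applies.
\end{proof}

\begin{lemma}\label{lem:monotone}
The function $\kappa_{f,x}$ is continuous on $(0,1)$ and satisfies $0\le\kappa_{f,x}(\beta)\le\beta/(1-\beta)$. It is either identically zero or strictly increasing.
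\end{lemma}

\begin{proof}
Continuity and the lower bound are clear from~\eqref{eq:kappa}. The upper bound holds because $\kappa_{f,x}=\beta(N(y_0)-N(z_0))$. Monotonicity is clear for types 1, 2 and~3.

The formula for type~4 is symmetric under interchanging $(i,s)$ with $(j,r)$, so assume $s\le r$. Put $k=i-s\ge1$ and $l=j-r\ge1$. Then
\[
\kappa_{f,x}(\beta)=\beta[s]+\beta^s\cdot\frac{[l+r-s]}{[l]}\cdot\frac{\beta[k][l]}{[k+l]} .
\]
The middle factor equals $1+[r-s]/(\beta^{-1}+\dots+\beta^{-l})$, which is non-decreasing in $\beta$. Since $2[k+l]=(1+\beta^k)[l]+(1+\beta^l)[k]$, the last factor is the harmonic mean of $\eta_k$ and $\eta_l$, where $\eta_k=\beta[k]/(1+\beta^k)$. Finally,
\[
\beta\,\frac{d}{d\beta}\log\eta_k=\frac1{1-\beta}\Bigl(1-\frac{2k\beta^k}{[2k]}\Bigr)>0,
\]
because $[2k]\ge2k\beta^{k-1/2}$ by the inequality of arithmetic and geometric means.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diagram}.a}

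Each row $P_y(a)$ of a pair in $G$ is a convex combination of the vectors $\delta_v$ with $v\in G_a(y)$. By Lemma~\ref{lem:affine}, applied one row at a time, the value of $\Omega_x$ for this pair and a fixed policy is a convex combination of its values for the selections. By Lemma~\ref{lem:work}, $G$ guarantees indexability if and only if every selection does.

Let $\beta<\beta^*(G)$. By Lemma~\ref{lem:monotone}, $\kappa_{f,x}(\beta)<1$ for all $f$ and $x$. For a selection $f$, a vector $u\in\U$ that is tight at $x$ would satisfy $\beta u(y_0)=u(x)=1+\beta u(z_0)$. This contradicts Lemma~\ref{lem:race}. So every selection guarantees indexability by Lemma~\ref{lem:tight}.

If $\beta=\beta^*(G)<1$, then some race has value $1$. By Lemma~\ref{lem:race}, some marginal work is zero, so indexability is not guaranteed. However, all marginal works are non-negative by continuity in $\beta$, so weak indexability is guaranteed.

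If $\beta>\beta^*(G)$, then some race has value greater than $1$ by Lemma~\ref{lem:monotone}. Some marginal work is then negative, and weak indexability is not guaranteed.

\subsection{Proof of Theorem~\ref{thm:diagram}.b}

We show that each of the five conditions implies $\kappa=\kappa_{f,x}(\beta)<1$ for all $\beta\in(0,1)$. Under (C1), the race has type~2 with $j=0$, so $\kappa=0$. Assume from now on that $y_0\ne z_0$.

Under (C2), we have $i=1$ and $r=0$. The race has type~3 and $\kappa=\beta$, or it has type~4 with $s=0$ and $\kappa=\beta[j]/[j+1]$.

If (C3) or (C4) holds but (C2) does not, then $j=1$ and $z_1=y_s$ with $s\le1$. The race has type~2 and $\kappa=\beta$, or it has type~4 with $r=0$ and $\kappa=\beta[i]/[i+1-s]\le\beta$.

If only (C5) holds, then $y_1\ne y_0$ because $y_2\neq y_0$, and likewise $z_1\ne z_0$. So $y_0,z_0,y_1,z_1$ are distinct. The race has type~4 with $i=j=2$ and $r=s=0$, and
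\[
\kappa=\frac{\beta[2]^2}{[4]}=\frac{\beta+\beta^2}{1+\beta^2}<1 .
\]

\subsection{Proof of Theorem~\ref{thm:diagram}.c}

The bound $\beta^*(G)\ge1/2$ follows from $\kappa_{f,x}(\beta)\le\beta/(1-\beta)$. For the upper bound, suppose that $(f,x)$ satisfies none of the five conditions. It suffices to show that $\kappa=\kappa_{f,x}(\beta_0)\ge1$. At $\beta=\beta_0$, the equation $\beta^2+\beta^3=1$ gives
\[
\beta[2]>1,\qquad 2\beta^2>1,\qquad \beta[2]^2=[3],\qquad \beta[2][3]=[5].
\]
We also use the elementary fact that
\begin{equation}\label{eq:ratio}
\frac{[k]}{[k+d]}=\frac{1-\beta^k}{1-\beta^{k+d}}\quad\text{is non-decreasing in $k\ge1$ for each $d\ge0$.}
\end{equation}

Since (C1)--(C4) fail, $\{y_0,y_1\}$ and $\{z_0,z_1\}$ are disjoint. By~\eqref{eq:order}, $z_j\in\Y$ then forces $j\ge2$, and $y_i\in\Z$ forces $i\ge2$. So $\kappa\ge\beta[2]>1$ for types 1, 2 and~3. For type~4, we have $i,j\ge2$, and we apply~\eqref{eq:ratio} in $i$ and then in $j$.
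\begin{itemize}
\item If $m\ge2$, then $\kappa\ge\beta[2]>1$.
\item If $m=1$, then $\kappa\ge\beta+\beta^2\dfrac{[i-1][j-1]}{[i+j-2]}\ge\beta+\dfrac{\beta^2}{1+\beta}=\dfrac{\beta+2\beta^2}{1+\beta}>1$.
\item If $m=0$ and $r+s\ge1$, then $\kappa\ge\dfrac{\beta[i][j]}{[i+j-1]}\ge\dfrac{\beta[2]^2}{[3]}=1$.
\item If $r=s=0$, then $(i,j)\ne(2,2)$ because (C5) fails. So $\kappa=\dfrac{\beta[i][j]}{[i+j]}\ge\dfrac{\beta[2][3]}{[5]}=1$.
\end{itemize}

Both bounds are attained by diagrams with a single selection. For $f_0=(2,2,3)$ and $f_1=(3,2,3)$, the race from state $1$ has type~1, so $\beta^*=1/2$. For $f_0=(1,2,1,3)$ and $f_1=(2,3,4,4)$, each of the states $1$, $2$ and $4$ is fixed by one action, and so satisfies (C2) or (C3). The race from state $3$ has type~4 with $i=j=2$, $r=1$ and $s=0$. Its value is $\beta[2]^2/[3]$, so $\beta^*=\beta_0$. \qed

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

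\subsection{Proof of Theorem~\ref{thm:matrix}.a}

\emph{Necessity.} Fix $\C$, $x\notin\C$ and $z$. Let $P(0)$ send $x$ to $z$ and fix every other state, and let $g$ be active exactly outside $\C$. Then $N^{(g)}=T_\C$, and~\eqref{eq:slack} gives $\omega^{(g)}(x)=T_\C(x)-\beta T_\C(z)$. This must be positive by Lemma~\ref{lem:work}.

\emph{Sufficiency.} The set $\W=\{u:0\le u\le1+\beta Pu\}$ is a bounded polyhedron, and it contains every $T_\C$. At each state, at most one of its two constraints can hold with equality, since $1+\beta Pu\ge1$. A vertex needs $K$ equalities, so it has exactly one at each state. Hence a vertex $u$ equals $T_\C$ with $\C=\{y:u(y)=0\}$. It follows that the face
\[
\W_x=\{u\in\W:u(x)=1+\beta P_xu\}
\]
is the convex hull of the vectors $T_\C$ with $x\notin\C$. So~\eqref{eq:hitting} is equivalent to
\[
\min_{u\in\W_x}\bigl(u(x)-\beta u(z)\bigr)>0\qquad\text{for all }x,z\in\X .
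\]
These are the $K^2$ linear programs.

Assume that this condition holds. Let $P(0)$ be arbitrary, and suppose that $u\in\U$ is tight at $x$. The inequality $u\ge\beta P(0)u$ implies $u\ge0$, so $u\in\W_x$. Then $u(x)=\beta P_x(0)u\le\beta\max_zu(z)<u(x)$, a contradiction. Lemma~\ref{lem:tight} completes the proof.

\subsection{Proof of Theorem~\ref{thm:matrix}.b}

Suppose that $P_{xy}=q_y$ for $x\ne y$. From every state outside $\C$, the chain enters $\C$ in one step with the same probability $\sum_{y\in\C}q_y$. So $T_\C$ is a positive constant outside $\C$ and is zero on $\C$. Hence~\eqref{eq:hitting} holds for every $\beta$.

Conversely, suppose that~\eqref{eq:hitting} holds for every $\beta$. Fix $y$ and $x,z\ne y$. Let $t_-$ and $t_+$ be the minimum and maximum of $T_{\{y\}}$ outside $y$, so that $\beta<t_-/t_+\le1$. Conditioning on the first step from $x$ and from $z$ gives
\[
t_-\le1+\beta(1-P_{xy})\,t_+,\qquad t_+\ge1+\beta(1-P_{zy})\,t_- .
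\]
Therefore $t_+-t_-\ge\beta(1-P_{zy})t_--\beta(1-P_{xy})t_+$. Dividing by $t_+$ and letting $\beta\uparrow1$ gives $P_{xy}\le P_{zy}$. Interchanging $x$ and $z$ gives equality.

For the last assertion of the theorem, interchange the names of the two actions. This replaces $\Delta_\lambda$ by $-\Delta_{-\lambda}$, and so preserves indexability. \qed

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

Part~b follows from Theorem~\ref{thm:matrix}.a.

\subsection{Proof of Theorem~\ref{thm:complexity}.a}

We must decide whether some race has value at least $1$. Races can be generated move by move. Choose $x$, $y_0\in G_0(x)$ and $z_0\in G_1(x)$, and delete the other arcs out of $x$. Then let the runners follow arbitrary active and passive arcs, respectively. No runner leaves a state twice, so these choices always extend to a selection.

Since $\beta>1/2$, there is a constant $L$ with $\beta(1-2\beta^L)\ge1-\beta$. By~\eqref{eq:N}, a race with $i,j\ge L$ has value at least $\beta(1-2\beta^L)/(1-\beta)\ge1$. Enumerate the at most $K^{2L+1}$ choices of $x$ and of the first $L$ visits of each runner. If neither runner has stopped, every continuation has value at least $1$. If both have stopped, evaluate~\eqref{eq:kappa}.

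Suppose that only the passive runner has stopped; the other case is symmetric. Then $\Z$, $j$ and $z_j$ are fixed. Use~\eqref{eq:kappa}, with $m=s$ for type~4, together with~\eqref{eq:ratio}. Among continuations that end at a given $z_r$, the value is non-decreasing in $i$. It never exceeds the value of a continuation that ends in $\Y$, which is $\beta/(1-\beta)$ if $z_j\in\Z$ and $\beta[j]$ if $z_j\in\Y$. A graph search decides whether a continuation ending in $\Y$ exists. If none does, the unclaimed states that the active runner can reach span an acyclic graph of active arcs. A longest continuation to each $z_r$ can then be found in polynomial time.

\subsection{Proof of Theorem~\ref{thm:complexity}.c}

By Lemmas~\ref{lem:affine} and~\ref{lem:work}, failure of the guarantee is witnessed by a deterministic passive matrix, a deterministic policy $g$, and a state $x$ with $\omega^{(g)}(x)\le0$. So the problem is in coNP.

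For hardness, we reduce from the NP-complete vertex cover problem~\cite{karp}. Let $(\mathcal V,\mathcal E)$ be a graph whose smallest vertex cover has size $\tau$, and let $0\le k\le|\mathcal V|$ be an integer. Since $(1-\beta)/\beta<1$, we can choose an integer $M>|\mathcal V|+|\mathcal E|$, linear in the size of the graph, such that
\[
\gamma:=1-\frac{\beta(k+1/2)}{M}\ge\frac{1-\beta}{\beta}.
\]
Put $p=(1-\beta)/(\beta\gamma)\in(0,1]$.

The states are the vertices, the edges, and four further states $x,y,\top,\bot$. The vertices and the states $\top,\bot$ are absorbing under both actions. An edge $e=\{v,v'\}$ is fixed by the active action and has $G_0(e)=\{v,v'\}$. Finally, $G_0(x)=G_0(y)=\{y\}$ and
\[
P_y(1)=\frac1M\sum_{v\in\mathcal V}\delta_v+\Bigl(1-\frac{|\mathcal V|}M\Bigr)\delta_\top,\qquad
P_x(1)=(1-p)\delta_y+p\nu,
\]
where
\[
\nu=\frac1M\sum_{e\in\mathcal E}\delta_e+\Bigl(1-\frac{|\mathcal E|}M\Bigr)\delta_\bot .
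\]

Every state $v\ne x$ is fixed by some action. By Lemma~\ref{lem:affine}, we may assume that $g$ takes this action at $v$ when we determine the sign of $\omega^{(g)}(v)$. Then $N^{(g)}(v)$ equals $0$ if that action is passive and $1/(1-\beta)$ if it is active. In both cases $\omega^{(g)}(v)\ge1$. So only the marginal work at $x$ matters. It equals
\[
\omega^{(g)}(x)=1-\beta p\bigl(N^{(g)}(y)-\nu N^{(g)}\bigr).
\]

For a deterministic $g$, let $\mathcal S$ be the set of passive vertices, and let $b(\mathcal S)$ be the number of edges with no endpoint in $\mathcal S$. Then $(1-\beta)N^{(g)}(y)\le1-\beta|\mathcal S|/M$. Each edge $e$ with no endpoint in $\mathcal S$ has $(1-\beta)N^{(g)}(e)\ge\beta$. Hence, for every admissible $P(0)$,
\[
(1-\beta)\bigl(N^{(g)}(y)-\nu N^{(g)}\bigr)\le1-\frac{\beta\,(|\mathcal S|+b(\mathcal S))}{M}.
\]
Equality holds when $y$ and $\top$ are active, $\bot$ and all edges are passive, and each edge that meets $\mathcal S$ moves to an endpoint in $\mathcal S$. The minimum of $|\mathcal S|+b(\mathcal S)$ is $\tau$, because adding one endpoint of each uncovered edge to $\mathcal S$ yields a cover. Therefore the smallest possible value of $\omega^{(g)}(x)$ is
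\[
1-\frac{1-\beta\tau/M}{\gamma}.
\]
This is positive if $\tau>k$ and negative if $\tau\le k$. By Lemma~\ref{lem:work}, the family guarantees indexability if and only if the graph has no vertex cover of size at most $k$. \qed

\begin{thebibliography}{99}

\bibitem{am} Akbarzadeh, N. and Mahajan, A. (2022). Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index. \emph{Adv. Appl. Prob.} \textbf{54}, 1164--1192. arXiv:2008.06111.

\bibitem{ansell} Ansell, P. S., Glazebrook, K. D., Ni\~no-Mora, J. and O'Keeffe, M. (2003). Whittle's index policy for a multi-class queueing system with convex holding costs. \emph{Math. Meth. Oper. Res.} \textbf{57}, 21--39.

\bibitem{ggk} Gast, N., Gaujal, B. and Khun, K. (2023). Testing indexability and computing Whittle and Gittins index in subcubic time. \emph{Math. Meth. Oper. Res.} \textbf{97}, 391--436. arXiv:2203.05207.

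\bibitem{gittins} Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{J. R. Statist. Soc. B} \textbf{41}, 148--177.

\bibitem{gma} Glazebrook, K. D., Mitchell, H. M. and Ansell, P. S. (2005). Index policies for the maintenance of a collection of machines by a set of repairmen. \emph{Europ. J. Oper. Res.} \textbf{165}, 267--284.

\bibitem{karp} Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, New York, 85--103.

\bibitem{lav} Larra\~naga, M., Ayesta, U. and Verloop, I. M. (2016). Dynamic control of birth-and-death restless bandits: application to resource-allocation problems. \emph{IEEE/ACM Trans. Netw.} \textbf{24}, 3812--3825.

\bibitem{ml} Morris, W. D. and Lawrence, J. (1989). Geometric properties of hidden Minkowski matrices. \emph{SIAM J. Matrix Anal. Appl.} \textbf{10}, 229--232.

\bibitem{nm01} Ni\~no-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. \emph{Adv. Appl. Prob.} \textbf{33}, 76--98.

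\bibitem{nm02} Ni\~no-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. \emph{Math. Program.} \textbf{93}, 361--413.

\bibitem{nm07} Ni\~no-Mora, J. (2007). Dynamic priority allocation via restless bandit marginal productivity indices. \emph{TOP} \textbf{15}, 161--198.

\bibitem{nmreview} Ni\~no-Mora, J. (2023). Markovian restless bandits and index policies: a review. \emph{Mathematics} \textbf{11}, 1639. arXiv:2601.13045.

\bibitem{pc} Pang, J.-S. and Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Math. Program. Study} \textbf{25}, 13--27.

\bibitem{pt} Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. \emph{Math. Oper. Res.} \textbf{24}, 293--305.

\bibitem{ww} Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. \emph{J. Appl. Prob.} \textbf{27}, 637--648.

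\bibitem{whittle} Whittle, P. (1988). Restless bandits: activity allocation in a changing world. \emph{J. Appl. Prob.} \textbf{25A}, 287--298.

\end{thebibliography}

\end{document}
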